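# The Information Rent That Measurement Cannot Remove in Quality-Aware Crowdsourcing of Binary Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quality-aware crowdsourcing, a worker privately knows the probability $q$ that its data are correct, and earns an information rent for revealing it. If the worker performs many tasks, however, the requester can measure $q$. We ask whether the rent then disappears. We use the model of Gong and Shroff, with independent uniform binary tasks, i.i.d. qualities, a known effort cost $c$, risk-neutral workers, and rewards of either sign. The rent persists even if the ground truth is revealed after every task. Suppose that a worker is hired exactly when $q\ge q^*$, and let $\gamma=(2q-1)/(2q^*-1)$. A hired worker's least rent per task is $c(\gamma-1)$ for one task, and tends to $c\ln\gamma$ as the number of tasks grows. For any number of workers whose quality distribution has a nondecreasing hazard rate, we give a mechanism that is exactly optimal for the requester on one task. We give another whose loss per task decays exponentially in the number of tasks. Both results hold for one-shot and for sequential assignment, against all Bayesian truthful and individually rational mechanisms with the same timing. For a worker who is always hired, we determine the least top-quality rent within a factor of two for every number of tasks, and show that it cannot converge faster than exponentially.**

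***Index Terms*—Crowdsourcing, information rent, mechanism design.**

## I. Introduction

A crowdsourcing requester wants to assign its tasks to accurate workers, but often only the workers know how accurate they are. They can also guess instead of working, and can alter the data they obtain. Gong and Shroff [1] devised mechanisms for quality, effort, and data elicitation (QEDE) that prevent all three manipulations. These mechanisms pay a worker its cost plus an information rent. The rent determines a "virtual quality," which governs the requester's preferred assignment.

The analysis in [1] concerns one task, and one binary answer says little about a worker's quality. In applications such as spectrum sensing, the same worker performs many similar tasks from the same location. Its record then estimates its quality as precisely as desired. *Does the information rent vanish once the quality can be measured? If it does not, how much remains, and what is the best mechanism?*

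The obstacle is that a good worker can produce exactly the record of a worse one. It guesses on a random fraction of its tasks and saves the cost of those tasks. This gives a lower bound on the rent. Reaching the bound is harder, for three reasons. The reward must grow like the logarithm of the worker's accuracy above chance, whereas expected rewards on finitely many tasks are polynomials. It must deter every combination of a false quality report, skipped tasks, and altered data. Finally, the optimal assignment must be monotone in each worker's report, even when it reacts to other workers' data.

We obtain the following results for uniform binary tasks and risk-neutral workers.

1) We bound the rent from below in every Bayesian truthful and individually rational mechanism. For monotone assignment rules, we construct rewards that attain the bound on one task and approach it exponentially fast on many tasks.
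2) We derive two virtual costs, one for a single task and one for many. Under a nondecreasing hazard rate, they give the requester's exact optimal payoff for one task and its exact limit for many tasks. Any number of workers may share a task, and the assignment may be one-shot or sequential.
3) For a worker who is always hired, we show how the least top-quality rent passes from linear to logarithmic growth, and that no finite number of tasks reaches the limit.

Section II discusses earlier work, and Section III sets up the model. Section IV treats rewards, and Section V treats assignments. Section VI dispenses with trusted reference data. Section VII gives numerical examples, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Quality-Aware Task Assignment

The closest work is [1]. It optimizes the requester's payoff for one task, within one family of rewards, and with at most one worker hired. We remove these three restrictions. We retain its use of debiased reference data, which builds on peer prediction [2].

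With known qualities and equal costs, an optimal one-shot assignment uses the top workers [3]. Gong and Shroff show that this assignment is monotone, and we adapt their argument. Our sequential assignment uses classical backward induction [4]. Sequential selection has been studied for reusable worker types [5] and for sensors with average usage limits [6], and Greenshtein [7] compares sequential experiments. These works have no strategic agents. We need an ordering result for workers who can answer each task only once, and we prove it in Lemma 3.

### B. Contracts With Hidden Type and Hidden Effort

Our passage from rents to virtual costs follows Myerson [8]. If accuracy were observed without noise, our problem would be a screening problem of the kind studied by Laffont and Tirole [9], in which a good agent imitates a worse one by working less. This is the idea behind our lower bound (1). Under risk neutrality, additive observation noise can often be neutralized [10]. In our model the noise has a strictly positive price for every finite number of tasks (Proposition 1).

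Frick, Iijima, and Ishii [11] obtain exponential convergence to the first best under pure moral hazard with rich data. With private quality, we find that the limit is strictly below the first best. Effort on many tasks is also studied in [12] and [13], and Shah and Zhou [14] use multiplicative rewards to elicit confidence. Zou [15] finds optimal contracts for one expert with a private prior who searches for verifiable evidence. We know of no earlier determination of the rent for private quality as the number of tasks grows.

## III. Quality-Aware Crowdsourcing With Many Tasks

### A. System Model

There are $N$ workers and $T$ tasks.

1) Data Observation: The ground truths $X^1,\dots,X^T$ are independent and uniform on $\{-1,1\}$. If worker $i$ works on task $\ell$, it observes $D_i^\ell$, which equals $X^\ell$ with probability $q_i$. Given the qualities, all errors are independent of each other and of the truths.

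2) Worker Quality: We describe quality by the *edge* $t_i=2q_i-1$, so that $E[D_i^\ell\mid X^\ell]=t_iX^\ell$. The edges are private and i.i.d. on $[a,b]$, where $0<a<b<1$. Their distribution $F$ is known and has a continuous positive density $f$. We write
$$r=b/a,\qquad \theta=1-1/r.$$

3) Worker Effort: Working on a task costs a known $c>0$. Skipping it costs nothing and yields no information. A worker secretly chooses which of its assigned tasks to work on, possibly adaptively, and may submit any answers. It is *obedient* if it works on all of them and submits what it observes.

4) Task Assignment: The workers first report their edges. Under *one-shot* timing, as in [1], all assignments are fixed before any data arrive. Under *sequential* timing, assignments may depend on all data collected so far. Randomization is allowed, and a worker receives each task at most once. The requester eventually fixes an estimate for each task.

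5) Worker Reward: Rewards may be negative, as in [1], and have finite expectations. Our mechanisms compute them from reference data $D_0^\ell$ of known edge $t_0>0$, as in [1, Sec. VI]. The reference is used only for rewards. Competing mechanisms get more freedom: they may observe $X^\ell$ itself once the estimate of task $\ell$ is final, and may send messages to the workers.

6) Payoffs: A worker's payoff is its reward minus its effort cost. The requester earns 1 for each correct estimate and pays the rewards. Following [1], a task assigned to nobody earns 0. Everyone maximizes expected payoff.

### B. Mechanism Design Objective

A worker is *truthful* if it reports its true edge and is obedient.

**Definition 1:** A mechanism is *admissible* if, whenever the other workers are truthful, being truthful maximizes a worker's expected payoff and makes it nonnegative. The expectation is conditional on the worker's own edge. The mechanism is *ex post admissible* if the same holds conditional on all edges.

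Our bounds apply to all admissible mechanisms. Our constructions are ex post admissible, which corresponds to the equilibrium notion of [1]. For a given timing, $\mathrm{OPT}_T$ denotes the supremum of the requester's expected payoff *per task* over admissible mechanisms.

## IV. Truthful Mechanisms and the Least Rent

Suppose that all workers are truthful, and condition on $t_i=t$. Let $U_i(t)$ be worker $i$'s expected total payoff, which is its *rent*. Let $\bar x_i(t)$ be the expected fraction of tasks assigned to it.

**Theorem 1:** Every admissible mechanism satisfies
$$\frac{U_i(t)}{T}\ \ge\ c\int_a^t\frac{\bar x_i(s)}{s}\,ds. \tag{1}$$
If $T=1$, it also satisfies
$$U_i(t)\ \ge\ c\,t\int_a^t\frac{\bar x_i(s)}{s^2}\,ds. \tag{2}$$

We now construct mechanisms that match these bounds.

**Definition 2:** An *assignment rule* maps each report profile to an order of the workers and a procedure for one task. The procedure goes through the workers in that order. It decides whether the next worker receives the task from the data collected on that task so far. Its decisions must be unchanged when all data are negated.

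The procedure is run independently on every task. Each worker receives all its tasks together and sees no one else's data. Let $x_i(\boldsymbol t)$ be the probability that worker $i$ receives a given task when all workers are truthful. The rule is *monotone with floor* $\xi>0$ if each $x_i$ is nondecreasing in $t_i$ and takes values in $\{0\}\cup[\xi,1]$.

Fix such a monotone rule, a worker $i$, and the other reports. Write $x(s)=x_i(s,\boldsymbol t_{-i})$, where $s$ is worker $i$'s report. Let $S$ be its set of tasks, let $n=|S|$, and let $d^\ell$ be its submitted answers. Its *score* on task $\ell$ is $Z_\ell=d^\ell D_0^\ell/t_0$.

**Definition 3:** For $T=1$, the *linear reward* pays nothing to an unassigned worker. It pays an assigned worker
$$\frac{c}{x(s)}\left(\frac{x(s)}{s}+\int_a^s\frac{x(u)}{u^2}\,du\right)Z_1. \tag{3}$$

For any $T$, let $\phi(y)=E[K\theta^K]$ with $K\sim\mathrm{Bin}(T,y)$, and let $\Phi=\max_{\xi\le y\le1}\phi(y)$. The *logarithmic reward* consists of a bonus and a fixed payment. The bonus is zero if $n=0$, and otherwise equals
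$$cn\int_0^{1/b}\frac{1-\prod_{\ell\in S}(1-yZ_\ell)}{y}\,dy+\frac{c\,\Phi\,\theta^n}{a\,\phi(x(s))}\sum_{\ell\in S}Z_\ell. \tag{4}$$
Let $P(s,t)$ be the expected bonus of an obedient worker of edge $t$ who reports $s$, and let $\sigma(s,t)=\partial P(s,t)/\partial t$. The fixed payment is
$$cTx(s)-P(s,s)+\int_a^s\sigma(u,u)\,du. \tag{5}$$

We treat data and effort first, and then the quality report. In both lemmas the other workers are truthful.

**Lemma 1:** Under the logarithmic reward, obedience is optimal for every true edge, every report, and every assigned set.

**Lemma 2:** Under the logarithmic reward, an obedient worker maximizes its payoff by reporting its true edge. That payoff is nonnegative.

**Theorem 2:** Consider any assignment rule that is monotone with floor $\xi$. For $T=1$, the linear reward is ex post admissible and attains equality in (2). For every $T$, the logarithmic reward is ex post admissible and satisfies
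$$\frac{U_i(t)}{T}\le c\int_a^t\frac{\bar x_i(s)}{s}\,ds+\varepsilon_T,\qquad 
\varepsilon_T=c(r-1)\min\left\{\frac rT,\Big(1-\frac{\xi}{r}\Big)^{T}\right\}. \tag{6}$$

**Remark 1:** Suppose that a worker receives all tasks if its edge is at least $\tau$, and none otherwise. By Theorems 1 and 2, its least rent per task at $t\ge\tau$ is $c(t/\tau-1)$ for $T=1$. It tends to $c\ln(t/\tau)$ as $T\to\infty$.

**Remark 2:** Up to a constant, the integral in (4) is an unbiased estimator of the degree-$n$ Taylor polynomial of $\ln t$ at $b$. Expanding at the largest edge keeps the conditional mean of every factor in the product nonnegative. Thus the worker cannot gain by flipping several answers together. The second term in (4) restores the effort incentive lost by truncating the series.

## V. Optimal Task Assignment

### A. Virtual Costs and Assignment

Averaging (2) and (1) over the edge leads to the *virtual costs*
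$$\psi_1(t)=c+\frac{c}{t^2f(t)}\int_t^b uf(u)\,du,\qquad 
\psi_\infty(t)=c+c\,\frac{1-F(t)}{t\,f(t)}. \tag{7}$$

For a positive function $\psi$, consider one task and obedient workers of known edges, where using worker $i$ costs $\psi(t_i)$. Define
$$W(\psi)=E_{\boldsymbol t}\Big[\max\Big\{\Pr(\text{task assigned and estimated correctly})-\sum_i\psi(t_i)\Pr(i\text{ is used})\Big\}\Big]. \tag{8}$$
The maximum is over all single-task policies with the given timing. A sequential policy may choose the order of the workers adaptively.

The value $W(c)$ is the optimal social welfare per task. A requester who knew the edges could keep all of it by paying $cZ_\ell/t_i$ for each assigned task.

To solve (8), put $w_i=\operatorname{artanh}t_i$. If $h$ is the sum of $w_id_i$ over the data collected so far, then the posterior mean of the truth is $\tanh h$. Stopping with the estimate $\operatorname{sign}h$ yields $v(h)=(1+|\tanh h|)/2$. We write $E_h$ and $\Pr_h$ for expectation and probability under this posterior.

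**Algorithm 1:** Assignment for a nonincreasing virtual cost $\psi$.

1. Sort the workers so that $t_1\ge\dots\ge t_N$, breaking ties by a fixed order.
2. *One-shot timing.* Assign the task to the first $k$ workers, where $k\ge0$ is the smallest number that maximizes the objective in (8).
3. *Sequential timing.* Set $V_{N+1}=v$. For $k=N,\dots,1$, set
$$Q_k(h)=-\psi(t_k)+E_hV_{k+1}(h+w_kD_k),\qquad V_k=\max\{v,Q_k\}.$$
Assign the task to worker 1 if $Q_1(0)>0$, and otherwise to nobody. After worker $k-1$ answers, pass the task to worker $k$ if $Q_k(h)>v(h)$, and otherwise stop.
4. Estimate the truth by the sign of the final $h$.

**Lemma 3:** If $\psi$ is positive and nonincreasing, Algorithm 1 attains the maximum in (8) at every profile. It is a monotone assignment rule, with floor $\xi=1$ for one-shot timing and $\xi=((1-b)/2)^{N-1}$ for sequential timing.

### B. The Requester's Optimal Payoff

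**Theorem 3:** The following statements hold for either timing.

(a) We have $\mathrm{OPT}_1\le W(\psi_1)$, and $\mathrm{OPT}_T\le W(\psi_\infty)$ for every $T$. If $W(c)>0$, then $W(\psi_\infty)<W(c)$.

(b) Suppose that the hazard rate $f/(1-F)$ is nondecreasing. Algorithm 1 with $\psi_1$ and the linear reward is ex post admissible and earns
$$\mathrm{OPT}_1=W(\psi_1).$$
Algorithm 1 with $\psi_\infty$ and the logarithmic reward is ex post admissible and earns at least $W(\psi_\infty)-N\varepsilon_T$ per task, with $\xi$ as in Lemma 3. Hence
$$W(\psi_\infty)-N\varepsilon_T\ \le\ \mathrm{OPT}_T\ \le\ W(\psi_\infty). \tag{9}$$

**Remark 3:** Part (a) answers our question. Whenever crowdsourcing has positive value, private quality costs the requester at least $W(c)-W(\psi_\infty)>0$ per task, however many tasks there are. Under the hazard rate condition, this is exactly the limiting loss.

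**Remark 4:** The rent term in the virtual quality of [1] has the multiplier $c/(\underline q(\underline q-1/2))$, where $\underline q$ is the lowest possible quality. It diverges as $\underline q\to1/2$. In contrast, $\psi_1(t)$ and $\psi_\infty(t)$ depend only on the shape of the distribution above $t$. The mere possibility of very poor workers need not make good workers expensive.

### C. Performance Analysis

We next ask how many tasks are needed to approach the limit. Consider one worker who must receive all $T$ tasks whatever it reports. Let $\rho_T$ be the infimum of $U(b)/(cT)$ over admissible mechanisms with this assignment.

**Proposition 1:** For every $r>1$ and $T\ge1$,
$$\frac{r-1}{T}+\frac{T-1}{T}\,\theta\ \le\ \rho_T\ \le\ \sum_{j=1}^T\frac{\theta^j}{j}+\frac{r-1}{T}\,\theta^T \tag{10}$$
and
$$\frac{4}{T+1}\Big(\frac{\theta}{4}\Big)^{T+1}\ \le\ \rho_T-\ln r\ \le\ \frac rT\,\theta^{T+1}. \tag{11}$$
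In particular, $\rho_1=r-1$ and $\rho_2=(r-1/r)/2$. For all $T$,
$$\frac12\Big(\ln r+\frac{r-1}{T}\Big)\le\rho_T\le\ln r+\frac{r-1}{T}.$$

**Remark 5:** For large $r$, on the order of $r/\ln r$ tasks are necessary and sufficient to bring $\rho_T$ within a constant factor of its limit. The lower bound in (11) allows arbitrary menus of contracts. No such menu reaches the limit at finite $T$ or approaches it faster than exponentially.

## VI. Discussions on Reference Data

When $N\ge2$, the workers can supply the reference themselves. We use rare secret audits, in the spirit of Rahman [16].

Each task is independently audited with probability $\eta>0$. An audited task goes to every worker, and the other tasks follow Algorithm 1. Workers are not told which tasks are audited. The assignment probability becomes $x^\eta=\eta+(1-\eta)x$.

For worker $i$, fix another worker $j$, with report $s_j$ and answers $d_j^\ell$. Apply Definition 3 with $x^\eta$, floor $\eta$, and the scores
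$$Z_\ell=d^\ell\,\frac{x^\eta(s)}{\eta}\,\mathbf 1\{\ell\text{ is audited}\}\,\frac{d_j^\ell}{s_j}. \tag{12}$$

**Proposition 2:** Let $N\ge2$, and let the hazard rate be nondecreasing. The audited mechanisms are ex post admissible and use no trusted data. As $\eta\to0$, the single-task payoff tends to $W(\psi_1)$. For $T$ tasks, the limit inferior of the payoff per task is at least $W(\psi_\infty)-Ncr(r-1)/T$.

Thus trusted data change neither the single-task supremum nor the many-task limit.

## VII. Numerical Examples

We evaluate the formulas on the quality range $[0.55,0.95]$ used in [1], so that $r=9$. Table I lists the rent of a worker of quality $q=0.95$ under a hiring threshold $q^*$. By [1, Eq. (15)], the smallest QEDE rent is $c(q^2-q^{*2})/0.055$.

TABLE I
Rent per Task, in Units of $c$

| Threshold $q^*$ | QEDE [1] | Least rent, $T=1$ | Least rent, $T\to\infty$ |
|---|---|---|---|
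| 0.55 | 10.91 | 8.00 | 2.20 |
| 0.75 | 6.18 | 0.80 | 0.59 |

For the first row, Proposition 1 gives $\rho_2\approx4.44$ and $\rho_{20}<2.24$. Twenty tasks therefore deliver almost all of the saving that measurement can provide.

## VIII. Conclusion and Future Work

In the binary model studied here, measuring a worker's quality reduces its rent from linear to logarithmic in its edge, and no further. Under a nondecreasing hazard rate, the two resulting virtual costs determine the requester's optimal payoff for one task and in the limit of many tasks.

We have not determined $\mathrm{OPT}_T$ exactly for $1<T<\infty$, and the exponential bases in (11) differ by a factor of four. Our constructions also rely on risk neutrality, since the realized bonus (4) can be negative and exponentially large in $n$. The best convergence rate under bounded or nonnegative rewards remains open.

## Appendix

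### A. Proof of Theorem 1

We drop the index $i$. Let $s<t$. A worker of edge $t$ can report $s$ and treat each assigned task as follows. With probability $s/t$ it works and submits its observation, and otherwise it submits a fair coin.

Its answers have edge $s$. The whole interaction therefore has the same law as for a truthful worker of edge $s$. Its expected cost is smaller by the fraction $1-s/t$, so
$$U(t)\ge U(s)+cT\,\bar x(s)\,(1-s/t).$$
Hence $U$ is nondecreasing, and $U'(s)\ge cT\bar x(s)/s$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Thus
$$U(t)-U(s)\ge cT\int_s^t\frac{\bar x(u)}{u}\,du. \tag{13}$$
Since $U(a)\ge0$, this proves (1).

Now let $T=1$. Consider a worker who reports $s$ and, if assigned, submits an answer with an independent error and edge $u$. Its expected reward is affine in $u$, say $A(s)+uB(s)$. Truthfulness gives
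$$U(t)\ge A(s)+tB(s)-c\bar x(s),$$
with equality at $t=s$. A worker of edge $a$ can report $s$ and guess, so $A(s)\le U(a)$.

Put $J(t)=(U(t)-U(a))/t$ and $\omega(s)=U(a)-A(s)+c\bar x(s)$. Then $\omega(s)\ge c\bar x(s)$. Also $J(t)\ge B(s)-\omega(s)/t$, with equality at $t=s$. For $s<t$ we obtain
$$J(t)-J(s)\ge c\,\bar x(s)\,(1/s-1/t).$$
So $J$ is nondecreasing, $J(a)=0$, and $J'(s)\ge c\bar x(s)/s^2$ almost everywhere. Integrating and using $U(a)\ge0$ proves (2). ∎

### B. Proof of Lemma 1

Whether task $\ell$ reaches the worker depends only on earlier workers' data on that task and on independent randomization. By sign symmetry, this event has probability $x(s)$ under either value of $X^\ell$. Thus $S$ is independent of the truths, and $n\sim\mathrm{Bin}(T,x(s))$.

Write $Z_\ell=d^\ell Y_\ell$. We use only the following property of the reference.

(R) Given $S$ and the truths, the variables $Y_\ell$, $\ell\in S$, have means $X^\ell$. They are independent of each other and of the worker's observations and coins.

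Condition on $S$ and on everything the worker has seen when it submits. Even if it chose its effort adaptively, the truths are then independent. Their means are $tD_i^\ell$ on worked tasks and 0 on skipped tasks.

The bonus is affine in each score separately. By (R), its conditional expectation is (4) with each $Z_\ell$ replaced by a number $z_\ell$. Here $z_\ell=t$ for a true observation, $z_\ell=-t$ for a flipped observation, and $z_\ell=0$ for a skipped task.

On $[-b,b]^n$, all factors $1-yz_\ell$ are nonnegative, so (4) is nondecreasing in each coordinate. Flipping therefore never helps. If the worker works on $m$ tasks and flips none, the integral in (4) equals
$$\lambda_m(t)=\int_0^{t/b}\frac{1-(1-y)^m}{y}\,dy.$$
With $u=1-t/b$, we have $0\le u\le\theta$ and
$$\lambda_m(t)-\lambda_{m-1}(t)=\frac{1-u^m}{m},\qquad \lambda_m'(t)=\frac{1-u^m}{t}. \tag{14}$$

The quantity $(1-u^m)/m=\int_u^1y^{m-1}dy$ decreases in $m$. Moreover, $\Phi\ge\phi(x(s))$ and $t\ge a$. For $1\le m\le n$, the $m$th worked task thus raises the expected bonus by at least
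$$cn\,\frac{1-u^m}{m}+c\theta^n\ \ge\ c(1-u^n)+c\theta^n\ \ge\ c.$$
This covers its cost, so $m=n$ is optimal. ∎

### C. Proof of Lemma 2

By (4), (14), and the definition of $\phi$,
$$\sigma(s,t)=\frac ct\,E\Big[n\big(1-(1-t/b)^n\big)\Big]+\frac{c\Phi}{a}\,\mathbf 1\{x(s)>0\}, \tag{15}$$
where $n\sim\mathrm{Bin}(T,x(s))$. The expression inside the expectation is nonnegative and nondecreasing in $n$. Since $x$ is nondecreasing, $\sigma(s,t)$ is nonnegative and nondecreasing in $s$.

By (5), an obedient worker of edge $t$ who reports $s$ earns
$$\int_a^s\sigma(u,u)\,du+\int_s^t\sigma(s,u)\,du.$$
At $s=t$ this equals $\int_a^t\sigma(u,u)\,du\ge0$. The loss from reporting $s$ instead is
$$\int_s^t\big[\sigma(u,u)-\sigma(s,u)\big]\,du,$$
which is nonnegative for both $s<t$ and $s>t$. ∎

### D. Proof of Theorem 2

Consider the linear reward. As in Appendix B, guessing earns zero and flipping does not help. Reporting $s$ and obeying earns
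$$ct\left(\int_a^s\frac{x(u)}{u^2}\,du+\int_s^t\frac{x(s)}{u^2}\,du\right).$$
Since $x$ is nondecreasing, this is at most $ct\int_a^t x(u)u^{-2}du$, with equality at $s=t$. That value is nonnegative, so the mechanism is ex post admissible. Averaging over $\boldsymbol t_{-i}$ gives equality in (2).

For the logarithmic reward, Lemmas 1 and 2 give ex post admissibility. By (15), the truthful payoff is at most
$$cT\int_a^t\frac{x(u)}{u}\,du+c(r-1)\Phi.$$
Since $k\theta^k\le\sum_{j=1}^k\theta^j\le r$ for all integers $k\ge0$, we have $\Phi\le r$. For $y\in[\xi,1]$ we also have
$$\phi(y)=Ty\theta(1-y/r)^{T-1}\le T(1-y/r)^T\le T(1-\xi/r)^T.$$
Dividing by $T$ and averaging over $\boldsymbol t_{-i}$ proves (6). ∎

### E. Proof of Lemma 3

Write $p_j=\psi(t_j)$. A better worker has a weakly lower price. Its data can also be garbled to simulate those of a worse worker.

*1) One-shot timing.* Replacing a chosen worker by a better unchosen one cannot lower the objective. Hence some set of top workers is optimal.

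Suppose that the algorithm chooses the top $k$ workers, including $i$. Their value strictly exceeds that of every smaller top set. Now raise $t_i$. The top $k$ workers remain the same, and their value does not fall. Any top set that now excludes $i$ was already a smaller top set, and its value is unchanged. So $i$ is still chosen. Also $x_i\in\{0,1\}$.

*2) Sequential value functions.* For a set $\mathcal A$ of unused workers, define
$$Q_{\mathcal A}^j(h)=-p_j+E_hV_{\mathcal A\setminus\{j\}}(h+w_jD_j),\qquad 
V_{\mathcal A}=\max\Big\{v,\ \max_{j\in\mathcal A}Q_{\mathcal A}^j\Big\},$$
with $V_\emptyset=v$. These functions are even in $h$.

Put $\mu=\tanh h$. Each deterministic policy, together with its final estimates, has a value affine in $\mu$. So $V_{\mathcal A}$ is convex in $\mu\in[-1,1]$, and it equals 1 at $\mu=1$. The function $\chi(\mu)=V_{\mathcal A}-(1+\mu)/2$ is therefore convex and nonnegative, with $\chi(1)=0$. It follows that both $\chi(\mu)$ and $\chi(\mu)/(1-\mu)$ are nonincreasing. This has two consequences.

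(i) If stopping is optimal at $h$, it is optimal at every $h'$ with $|h'|\ge|h|$.

(ii) The function
$$G_{\mathcal A}(h)=\cosh h\,\Big(V_{\mathcal A}(h)-\frac{1+\tanh h}{2}\Big)=e^{-h}\,\frac{\chi(\mu)}{1-\mu}$$
is nonincreasing on $\mathbb R$.

*3) The best unused worker goes next.* Let $k$ be the best worker in $\mathcal A$, and let $j\in\mathcal A\setminus\{k\}$. We prove $Q_{\mathcal A}^k\ge Q_{\mathcal A}^j$ by induction on $|\mathcal A|$. There is nothing to prove when $|\mathcal A|=1$. By symmetry, assume $h\ge0$.

After $j$ answers, the induction hypothesis gives an optimal continuation that either stops or asks $k$. Choose it to stop whenever stopping is optimal. If it stops after both answers, asking $k$ in place of $j$ is at least as good. If it asks $k$ after both answers, exchanging their order changes nothing.

By (i), only one case remains. The policy stops and estimates $+1$ when $D_j=1$, and it asks $k$ when $D_j=-1$. Let $C=4\cosh h\cosh w_j\cosh w_k$. Then
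$$\Pr\nolimits_h(D_j=d,\ D_k=d')=\cosh(h+dw_j+d'w_k)/C.$$
Put $G=G_{\mathcal A\setminus\{j,k\}}$. Comparing the policy with always estimating $+1$, we get
$$Q_{\mathcal A}^j(h)=\frac{1+\tanh h}{2}-p_j-p_k+p_k\Pr\nolimits_h(D_j=1)+\frac{G(h-w_j-w_k)+G(h-w_j+w_k)}{C}.$$

The same expression with $j$ and $k$ exchanged is the value of a feasible policy that asks $k$ first. We have $p_j\ge p_k>0$. Since $h\ge0$, we also have $\Pr_h(D_k=1)\ge\Pr_h(D_j=1)$. Finally, (ii) gives $G(h-w_k+w_j)\ge G(h-w_j+w_k)$. So the exchange does not lower the value, which completes the induction.

It follows that $Q_k$ in Algorithm 1 is the best value obtainable from workers $k,\dots,N$ when at least one of them must be asked. At the start, the alternative is to assign nobody and earn 0. Algorithm 1 is therefore optimal. Its decisions depend on the data only through $|h|$, so it is an assignment rule.

*4) Monotonicity.* Raise worker $i$'s edge, so that its rank changes from $k$ to $k'\le k$. The first $k'-1$ workers are unchanged. For each $m\le k'$, the set of workers of rank at least $m$ is unchanged and contains $i$. By step 3 and garbling, $Q_m$ does not decrease at any $h$.

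Thus any data of the first $k'-1$ workers that passed the first $k'$ continuation tests before the change still pass them. Passing these tests was necessary to reach $i$ before the change, and it is sufficient afterward. Hence $x_i$ does not decrease.

Every data pattern of at most $N-1$ workers has probability at least $((1-b)/2)^{N-1}$. This gives the floor. ∎

### F. Proof of Theorem 3

(a) Worker $i$'s expected reward per task is $E[U_i(t_i)/T+c\bar x_i(t_i)]$. Exchanging the order of integration in (1) shows that this is at least $E[\psi_\infty(t_i)\bar x_i(t_i)]$. For $T=1$, (2) gives the same bound with $\psi_1$.

With the corresponding $\psi$, the requester's payoff per task is therefore at most
$$\frac1T\sum_{\ell=1}^TE\Big[\mathbf 1\{\ell\text{ assigned and correct}\}-\sum_i\psi(t_i)\mathbf 1\{\ell\text{ assigned to }i\}\Big]. \tag{16}$$
Fix $\ell$. Condition on the edges, the requester's randomization, and all truths and potential observations of the other tasks. The treatment of task $\ell$ is then a single-task policy with the given timing. So each summand in (16) is at most $W(\psi)$.

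Almost surely, $\psi_\infty(t_i)>c$ for all $i$. Take such a profile at which the optimal value for cost $c$ is positive. An optimal deterministic policy for $\psi_\infty$ either uses nobody and earns 0, or uses someone and earns strictly less than it would at cost $c$. If $W(c)>0$, these profiles have positive probability. Hence $W(\psi_\infty)<W(c)$.

(b) A nondecreasing hazard rate makes $\psi_\infty$ nonincreasing. It also makes $(1-F(t+y))/(1-F(t))$ nonincreasing in $t$ for each $y\ge0$. The integral of this ratio over $y$, namely $M(t)=E[t_i-t\mid t_i\ge t]$, is then nonincreasing. Since
$$\psi_1(t)-c=(\psi_\infty(t)-c)\big(1+M(t)/t\big),$$
the function $\psi_1$ is nonincreasing too.

By Lemma 3, Algorithm 1 is monotone and makes (16) equal to $W(\psi)$. By Theorem 2, the linear reward meets its lower bound exactly. The logarithmic reward exceeds its lower bound by at most $\varepsilon_T$ per worker and task. ∎

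### G. Proof of Proposition 1

*1) Upper bounds.* Ignore the report and pay a constant plus
$$cT\int_0^{1/b}\frac{1-\prod_\ell(1-yZ_\ell)}{y}\,dy-c(r-1)\prod_\ell(1-Z_\ell/b).$$
This expression is affine in each score and nondecreasing on $[-b,b]^T$, so the reduction in Appendix B applies. Put $u=1-t/b$. Since $(r-1)t/b\ge u$, the $m$th worked task adds
$$cT\,\frac{1-u^m}{m}+c(r-1)\frac tb\,u^{m-1}\ \ge\ c(1-u^m)+cu^m=c.$$
So obedience is optimal.

Choose the constant so that $U(a)=0$. The function $U$ is nondecreasing, and (14) gives
$$U(b)=cT\sum_{j=1}^T\frac{\theta^j}{j}+c(r-1)\theta^T.$$
This is the upper bound in (10). The upper bound in (11) follows from $\sum_{j\ge1}\theta^j/j=\ln r$ and $r-1=r\theta$.

*2) Lower bound in (10).* Take any admissible mechanism. Let $R(z_1,\dots,z_T)$ be the expected reward from reporting $a$ and submitting answers with independent errors and edges $z_\ell$. It is affine in each coordinate, and $R(a,\dots,a)=U(a)+cT$.

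Let $\beta$ be its first partial derivative at $(a,\dots,a)$. A worker of edge $a$ must not gain by skipping task 1, so $a\beta\ge c$. A worker of edge $b$ can produce the edges $(b,a,\dots,a)$ at expected cost $c+c(T-1)/r$. Hence
$$U(b)\ge U(a)+(b-a)\beta+c(T-1)\theta\ge c(r-1)+c(T-1)\theta.$$

*3) Lower bound in (11).* Put $\delta=U(b)/(cT)-\ln r$. Applying (13) between $t$ and $b$ gives
$$U(t)/(cT)\le\ln(t/a)+\delta.$$
Define $p(t)=R(t,\dots,t)/(cT)-1$. This is a polynomial of degree at most $T$, and $p(a)\ge0$.

A worker of edge $t$ can report $a$ and obey, earning $cTp(t)$. It can also report $a$ and skip one uniformly random task. Since $R$ is affine in each coordinate, this earns $cT\,(p(t)-tp'(t)/T+1/T)$. Neither payoff exceeds $U(t)$.

The function $g(t)=\ln(t/a)+\delta-p(t)$ therefore satisfies
$$g\ge0,\qquad tg'\le Tg,\qquad g(a)\le\delta.$$
So $g(t)/t^T$ is nonincreasing. Consequently $H(y)=y^Tg(a/y)$ takes values in $[0,\delta]$ on $[1/r,1]$, an interval of length $\theta$. Moreover, $H$ is a polynomial of degree at most $T$ minus $y^T\ln y$. Thus $|H^{(T+1)}(y)|=T!/y\ge T!$.

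Take the divided difference of order $T+1$ at the $T+2$ extreme points of the monic Chebyshev polynomial of degree $T+1$ on this interval. The coefficients of this divided difference alternate in sign. The Chebyshev polynomial has alternating values $\pm2(\theta/4)^{T+1}$ at these points and has divided difference 1. So the absolute values of the coefficients sum to $\frac12(4/\theta)^{T+1}$.

Apply the divided difference to $H-\delta/2$. The mean value theorem for divided differences gives
$$\frac{1}{T+1}\le\frac{\delta}{2}\cdot\frac12\Big(\frac4\theta\Big)^{T+1},$$
which is the required bound.

The two sides of (10) coincide for $T=1$ and $T=2$. The factor-two estimate follows from (10) and $\rho_T\ge\max\{\ln r,(r-1)/T\}$. ∎

### H. Proof of Proposition 2

The audited rule is monotone with floor $\eta$. Suppose that the other workers are truthful. Given $S$ and the truths, the tasks in $S$ are audited independently, each with probability $\eta/x^\eta(s)$. On an audited task, $d_j^\ell/s_j$ has mean $X^\ell$ and an independent error. So the scores (12) satisfy (R), and Theorem 2 applies.

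The audits change (16) by at most $\eta(1+N\psi(a))$. The bound $\varepsilon_T\le cr(r-1)/T$ does not depend on the floor. Letting $\eta\to0$ proves both claims. ∎

## References

[1] X. Gong and N. B. Shroff, "Truthful data quality elicitation for quality-aware data crowdsourcing," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

[2] N. Miller, P. Resnick, and R. Zeckhauser, "Eliciting informative feedback: The peer-prediction method," *Manage. Sci.*, vol. 51, no. 9, 2005.

[3] Y. Liu and M. Liu, "An online learning approach to improving the quality of crowd-sourcing," in *Proc. ACM SIGMETRICS*, 2015.

[4] K. J. Arrow, D. Blackwell, and M. A. Girshick, "Bayes and minimax solutions of sequential decision problems," *Econometrica*, vol. 17, 1949.

[5] X. Li, Y. Chen, X. Chen, J. Liu, and Z. Ying, "Optimal stopping and worker selection in crowdsourcing: An adaptive sequential probability ratio test framework," arXiv:1708.08374, 2017.

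[6] S. Li, X. Li, X. Wang, and J. Liu, "Sequential hypothesis test with online usage-constrained sensor selection," arXiv:1601.06447, 2016.

[7] E. Greenshtein, "Comparison of sequential experiments," *Ann. Statist.*, vol. 24, no. 1, 1996.

[8] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, 1981.

[9] J.-J. Laffont and J. Tirole, "Using cost observation to regulate firms," *J. Political Economy*, vol. 94, no. 3, 1986.

[10] B. Caillaud, R. Guesnerie, and P. Rey, "Noisy observation in adverse selection models," *Rev. Econ. Stud.*, vol. 59, no. 3, 1992.

[11] M. Frick, R. Iijima, and Y. Ishii, "Monitoring with rich data," working paper, 2023.

[12] J. D. Hartline, L. Shan, Y. Li, and Y. Wu, "Optimal scoring rules for multi-dimensional effort," arXiv:2211.03302, 2022.

[13] E. Saig, I. Talgam-Cohen, and Y. Tolkowsky, "Multitask contracts: Realizing the value of bundling," arXiv:2612.06008, 2026.

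[14] N. B. Shah and D. Zhou, "Double or nothing: Multiplicative incentive mechanisms for crowdsourcing," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] D. Zou, "Brave new data: Pricing expertise and discovery," arXiv:2611.07278, 2026.

[16] D. Rahman, "But who will monitor the monitor?" *Amer. Econ. Rev.*, vol. 102, no. 6, 2012.
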